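# Certainty equivalence without accurate state estimates: sub-optimality bounds for large partially observed systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** General sub-optimality bounds for certainty equivalent policies are small only when the state, or a good abstraction of it, can be estimated accurately. We show that large systems need neither. Consider $n$ interacting finite-state particles with independent initial states, each observed through its own $\gamma$-observable sensor. Let $\kappa$ be the information that the particles can exchange in one step, plus the entropy of their common noise. A certainty equivalent policy that samples its estimate from the posterior marginals loses $O\big(L(\gamma^{-1}\sqrt{\kappa/n}+\sqrt{\log|\mathcal A|/n})\big)$ per step against the fully observed optimum. Here $\mathcal A$ is the action set and $L$ is a Lipschitz constant of the fully observed advantage functions. No symmetry, mixing or stability is assumed. For small $\gamma$, large $n$ and $\kappa\ge\log2$, this rate, capped at $L$, is worst-case optimal among all policies. For action sets of any finite size, we bound the gap to the optimal partially observed policy in terms of the interaction strengths and the smoothness of an MDP on marginal beliefs. Finally, we give a polynomial-time estimator for models whose local probabilities are bounded below and whose influence matrix has bounded, not necessarily small, Frobenius norm.

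## I. Introduction

Epidemics, fleets and populations of electrical loads consist of many interacting units, each of which is monitored poorly. Controlling such a system is a partially observable Markov decision process (POMDP) whose belief has dimension exponential in the number of units. Even explicitly tabulated POMDPs are PSPACE-hard [3]. In practice, one estimates the state and applies a controller designed for full observation.

Bozkurt, Mahajan, Nayyar and Ouyang [1], [2] call such policies *certainty equivalent*. Using approximate information states [4], they bound the loss in terms of the estimation error and the smoothness of the model. When every unit has a fixed amount of sensor noise, however, the estimation error need not decrease as the system grows. Their multi-particle example uses state abstraction, which requires the dynamics and cost to depend almost entirely on one weighted mean. This leaves a basic question open: does certainty equivalence work in a large heterogeneous system whose state cannot be estimated?

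We show that it does, and we identify the quantity that replaces the estimation error. It is the rate at which information flows between the units. Interaction creates hidden correlation and observation removes it. Once little is left, a sample from the posterior marginals is nearly as good as the true state for choosing an action, although it may be wrong in a constant fraction of its coordinates.

The contributions are as follows. All of them concern finite local alphabets and sensors that are observable particle by particle.

- We bound the loss of certainty equivalence in terms of the information flow, the number of actions and the smoothness of the advantage functions (Theorem 1).
- For sufficiently noisy sensors, we prove a matching lower bound for all policies (Theorem 2). This determines the worst-case price of partial observation up to a universal constant.
- When each particle has its own action, partial observation can have a non-vanishing price. For this case we compare certainty equivalence on marginal beliefs with the optimal POMDP policy. The gap is small when pairwise influences are weak and the auxiliary model is smooth (Theorem 3).
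- When local probabilities are bounded below and the squared influences have a bounded sum, we give a polynomial-time filter. Over a horizon $T$, its expected relative entropy error for the entire population is logarithmic in $n$, $T$ and the size of the common noise alphabet (Theorem 4).

Earlier guarantees do not cover this regime. Finite-window policies [5]–[7] rely on mixing or observability of the whole system, and the observability constant of $n$ sensors can be as small as $\gamma^n$. The factored filter of Boyen and Koller [8] is analyzed through a mixing rate and an assumed projection error. The block particle filter [9] needs a weak-coupling condition of Dobrushin type. Categorical approximations for heterogeneous populations are justified at a fixed horizon [10]. For unobserved non-exchangeable diffusions, the sum of squared influences governs propagation of chaos, but the time-uniform bounds in [11] need a uniform log-Sobolev inequality. Here the collective dynamics may be unstable.

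Several tools are borrowed.

- The potential function is a path version of Han's dual total correlation [12]. Its decrease under conditioning is central to Austin's work [13], and its monotonicity under local operations and public communication appears in [14].
- Sampling the estimate follows Thompson [15], and the lower bound uses Wyner's wiretap coding [16].
- The filter is related to Rao–Blackwellized particle filters [17]. Its analysis uses forward–backward martingales [18], [19], Hilbert-metric filter stability [20], and the Hellinger analysis of maximum likelihood [21].

Section II states the model and results. Section III gives examples, Section IV contains the proofs, and Section V concludes.

*Notation.* Subscripts denote time and superscripts denote particles; $x^{-i}$ omits coordinate $i$. Entropy, mutual information and relative entropy are $\mathsf H$, $I$ and $\mathrm{KL}$, in nats. Total variation distance is $\|\mu-\nu\|=\frac12\|\mu-\nu\|_1$. On $\mathcal X^n$, $d$ is the normalized Hamming distance and $d_{\rm Was}$ is the associated Wasserstein-1 distance. A vector $m\in\Delta(\mathcal X)^n$ is identified with the product measure $\bigotimes_i m^i$. We use Marton's inequality [22]: for every law $b$ and every product measure $m$,

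$$d_{\rm Was}(b,m)\le\sqrt{\mathrm{KL}(b\|m)/(2n)}.\tag{1}$$

## II. System model and the main results

The POMDP $\mathcal P$ has horizon $T$, state $X_t\in\mathcal X^n$, action $A_t\in\mathcal A$ and cost $c_t(X_t,A_t)$. An unobserved common noise $W_t\in\mathcal W$ is independent of the past. All alphabets are finite.

Given the past and $(X_t,A_t,W_t)$, the particles move independently:

$$X^i_{t+1}\sim p^i_t(\cdot\mid X_t,A_t,W_t).$$

Given the past and $X_t$, the observations $Y^i_t\sim O(\cdot\mid X^i_t)$ are independent. The kernel $O$ may depend on $i$, $t$ and $A_{t-1}$; we suppress this dependence. Write $B(\mu,y)$ for the Bayes update of a one-particle prior $\mu$. It is defined arbitrarily if $y$ has probability zero.

The history is $H_t=(Y_{1:t},A_{1:t-1})$. The belief $b_t$ is the law of $X_t$ given $H_t$, and $m_t$ is its vector of marginals. Policies may be randomized. Let $J(\mu)$ be the expected total cost of a policy $\mu$, and let $J^{\mathcal P}=\inf_\mu J(\mu)$.

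**Assumption 1.** There is a $\gamma\in(0,1]$ such that every one-particle sensor satisfies $\|\mu O-\nu O\|\ge\gamma\|\mu-\nu\|$ for all $\mu,\nu\in\Delta(\mathcal X)$.

This is the condition of [6], imposed on one particle at a time. A binary sensor that is wrong with probability $(1-\gamma)/2$ satisfies it.

**Definition 1 (Information flow).** Let $\kappa_{t,j}(a)$ be the capacity of the channel $x^j\mapsto X^{-j}_{t+1}$ under action $a$, maximized over the fixed values of $x^{-j}$ and $w$. The information flow is

$$\kappa=\max_{t,a}\Big[\mathsf H(W_t)+\sum_j\kappa_{t,j}(a)\Big].$$

Let $D=\mathsf H(X_1)-\sum_i\mathsf H(X_1^i\mid X_1^{-i})$. It lies in $[0,n\log|\mathcal X|]$ and vanishes for independent initial states. Set

$$\varepsilon=\frac1\gamma\sqrt{\frac{2(\kappa+D/T)}{n}}.\tag{2}$$

**Remark 1.** For $j\ne i$, let the *influence* $\Gamma_{ij}$ be the largest total variation change in $p_t^i(\cdot\mid x,a,w)$ caused by changing $x^j$. Put $\Gamma_{ii}=0$. Capacity is at most the largest relative entropy between two output laws. Hence, if all transition probabilities are at least $\beta$,

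$$\kappa_{t,j}(a)\le\min\Big\{\log|\mathcal X|,\ \frac2\beta\sum_i\Gamma_{ij}^2\Big\}.\tag{3}$$

A particle's dependence on its own state does not contribute to $\kappa$.

### A. Certainty equivalent policies

Let $\mathcal M$ be the MDP in which $X_t$ is observed. Denote its optimal policy, value functions and action-value functions by $\pi_t^{\mathcal M}$, $V_t$ and $Q_t$. Put $J^{\mathcal M}=\mathbb E V_1(X_1)$, and let $G_t=Q_t-V_t$ be the advantage function.

The policy $\mu^{\mathcal E}$ draws $\hat X_t^i\sim m_t^i$ independently over $i$ and plays $\pi_t^{\mathcal M}(\hat X_t)$.

**Theorem 1.** Suppose Assumption 1 holds. Let $F$ be concave and non-decreasing, with $|G_t(x,a)-G_t(x',a)|\le F(d(x,x'))$ for all $t,a,x,x'$. Then

$$J(\mu^{\mathcal E})-J^{\mathcal P}\le J(\mu^{\mathcal E})-J^{\mathcal M}\le T\,F\Big(\min\Big\{1,\ \varepsilon+\sqrt{\tfrac{\log|\mathcal A|}{2n}}\Big\}\Big).$$

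**Remark 2.** As with the Lipschitz constants in [2], $F$ is a property of the fully observed problem and may grow with $T$ in some models. Nothing else in the per-step bound grows with $T$. Fixing the best random seed gives a deterministic estimator with the same guarantee.

**Theorem 2.** There is a universal $c>0$ with the following property. Let $n\ge450$, $0<\gamma\le1/60$, $\kappa_0\ge\log2$, $L>0$, and let $M,T\ge2$ be integers. There is a model with binary particles, independent initial states and no common noise that satisfies the hypotheses of Theorem 1 with $F(r)=Lr$, $\kappa\le\kappa_0$ and $|\mathcal A|\le M$, and for which

$$J^{\mathcal P}-J^{\mathcal M}\ge cLT\min\Big\{1,\ \frac1\gamma\sqrt{\frac{\kappa_0}n}+\sqrt{\frac{\log M}n}\Big\}.$$

Thus, for fixed $L$ and fixed small $\gamma$, the worst-case per-step price of partial observation vanishes exactly when $\kappa_0=o(n)$ and $\log M=o(n)$. Certainty equivalence attains the optimal rate. The sharpness concerns the benchmark $J^{\mathcal M}$.

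### B. Certainty equivalent policies using marginal beliefs

If each particle has its own control or its own choice of sensor, then $\log|\mathcal A|$ is of order $n$. For this case we use an auxiliary MDP $\tilde{\mathcal M}$ on $\Delta(\mathcal X)^n$, with metric $\tilde d(m,m')=\frac1n\sum_i\|m^i-m'^i\|$ and cost $\tilde c_t(m,a)=\int c_t(x,a)\,m(dx)$.

A transition from $(m,a)$ first draws $W_t$ and forms the predictions

$$\bar m^i=\int p_t^i(\cdot\mid x,a,W_t)\,m(dx).$$

It then draws $Y^i\sim\bar m^iO$ independently and moves to $(B(\bar m^i,Y^i))_i$.

Let $\tilde\pi_t$, $\tilde V_t$ and $\tilde Q_t$ be optimal for $\tilde{\mathcal M}$, and let $\tilde\mu$ play $\tilde\pi_t(m_t)$. This policy can choose to pay for a better sensor, because $\tilde{\mathcal M}$ models the information obtained.

**Theorem 3.** Suppose Assumption 1 holds, every $c_t(\cdot,a)$ is $L^c$-Lipschitz, and every $\tilde Q_t(\cdot,a)$ is $\tilde L$-Lipschitz. Let $\lambda=\max_j\sum_i\Gamma_{ij}$. Then, for every finite $\mathcal A$,

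$$J(\tilde\mu)-J^{\mathcal P}\le2T\alpha,\qquad\alpha=\big(L^c+(5+3\lambda)\tilde L\big)\varepsilon+\frac{3|\mathcal X|\,\tilde L\,\|\Gamma\|_F}{2\sqrt n}.$$

### C. Computing the estimate

The definition of $m_t$ involves a sum over exponentially many states. Under the next assumption, an adequate substitute can be computed efficiently.

**Assumption 2.** The initial states are independent. All one-particle initial, transition and observation probabilities are at least $\beta>0$. Moreover, $\|\Gamma\|_F\le\Gamma_0$.

This includes every interaction with $\Gamma_{ij}\le\Gamma_0/n$, however large $\Gamma_0$ is. The interaction need not be pairwise, differentiable or a function of a few averages.

**Theorem 4.** Suppose Assumptions 1 and 2 hold. There are a constant $C=C(\beta,\gamma,\Gamma_0)$ and a randomized online algorithm that outputs $\hat m_t\in\Delta(\mathcal X)^n$ using at most $(2nT|\mathcal W|)^C$ arithmetic operations, random draws and kernel evaluations. Under every causal policy, including policies that use these outputs,

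$$\max_{t\le T}\ \mathbb E\,\mathrm{KL}(b_t\|\hat m_t)\le C\log(2nT|\mathcal W|).$$

**Corollary 1.** Under the same assumptions, let $\hat\varepsilon=\sqrt{C\log(2nT|\mathcal W|)/(2n)}$, and use $\hat m_t$ in place of $m_t$ in the two policies. Then Theorem 1 holds with $\hat\varepsilon$ in place of $\varepsilon$. Theorem 3 holds with the additional term $2T\tilde L\hat\varepsilon$.

The complexity claim concerns estimation. As in [2], the policy of the auxiliary MDP is taken as given.

## III. Illustrative examples

### A. Heterogeneous networks

*1) System model:* Individual $i$ has $\Delta_i\ge1$ neighbors. There are $h$ hubs, whose influence is arbitrary. Any other individual has influence at most $\ell/\Delta_i$ on a neighbor $i$, and none on non-neighbors. Initial states are independent, transition probabilities are at least $\beta$, and Assumption 1 holds.

*2) Certainty equivalent policy:* We use $\mu^{\mathcal E}$ for population-level interventions, and $\tilde\mu$ for individual tests and treatments.

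*3) Sub-optimality bound:* By (3),

$$\kappa\le\log|\mathcal W|+h\log|\mathcal X|+\frac{2\ell^2}\beta\sum_i\frac1{\Delta_i}.$$

Fix $\ell,\beta,\gamma$ and $F(r)=Lr$. The per-step loss of $\mu^{\mathcal E}$ vanishes if $h$, $\log|\mathcal W|$, $\log|\mathcal A|$ and $\sum_i1/\Delta_i$ are all $o(n)$. On a $\Delta$-regular graph without hubs or common noise, Theorem 3 gives a per-step gap of $O((L^c+\tilde L)/\sqrt\Delta)$ for any finite action set.

### B. An unstable population

*1) System model:* Let $n\ge4$ and $\mathcal X=\{-1,1\}$, and let $\bar x$ be the population average. Initial states are independent and uniform. Each next state has mean $2\bar x+a$, clipped to $[-\frac12,\frac12]$, where $a\in\frac2n\mathbb Z\cap[-3,3]$. The cost is $|\bar x|$. Each sensor is wrong with probability $(1-\gamma)/2$.

*2) Certainty equivalent policy:* We use $\mu^{\mathcal E}$. Every estimator of the full state has expected Hamming error at least $(1-\gamma)/4$, even if it is told the previous state.

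*3) Sub-optimality bound:* The set of attainable clipped means does not depend on $x$. Hence $V_t(x)=|\bar x|+\text{const}$, and we may take $F(r)=4r$. Also $\Gamma_{ij}\le2/n$, so $\kappa\le32$. For every horizon, the per-step loss is at most

$$\frac{32}{\gamma\sqrt n}+4\sqrt{\frac{\log(3n+1)}{2n}}.$$

## IV. Proofs

### A. An information balance

In this subsection the policy is arbitrary. By conditioning on its random seed, we may take it to be deterministic. Define

$$R_t^i=(X^{-i}_{1:t},W_{1:t-1}),\qquad\psi_t^i=\mathbb P(X_t^i\in\cdot\mid R_t^i,H_t),\qquad\delta_t=\frac1n\sum_i\mathbb E\|\psi_t^i-m_t^i\|.$$

We use the elementary inequality

$$\mathbb E_{Y\sim\mu O}\|B(\mu,Y)-B(\nu,Y)\|\le\|\mu-\nu\|+\|\mu O-\nu O\|\le2\|\mu-\nu\|.\tag{4}$$

It follows by inserting $\nu(x)O(y|x)$ between $\mu(x)O(y|x)$ and $(\mu O)(y)B(\nu,y)(x)$.

**Lemma 1.** Under Assumption 1, $\mathbb E\,d_{\rm Was}(b_t,m_t)\le\delta_t$ and $\sum_t\delta_t\le T\varepsilon$.

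*Proof.* For a random variable $Z$, put

$$\Psi_t(Z)=\mathsf H(X_{1:t},W_{1:t-1}\mid Z)-\sum_i\mathsf H(X^i_{1:t}\mid R_t^i,Z).$$

The chain rule, together with the fact that conditioning reduces entropy, gives $\Psi_t\ge0$. With $H_0$ empty, $\Psi_1(H_0)=D$.

*Transition step.* Let $e_i=\mathsf H(X^i_{t+1}\mid X_t,A_t,W_t)$. Passing from $\Psi_t(H_t)$ to $\Psi_{t+1}(H_t)$ increases the first entropy by $\mathsf H(W_t)+\sum_ie_i$. The $i$th subtracted entropy increases by $e_i-f_i$, where

$$f_i=I(X^i_{1:t};X^{-i}_{t+1},W_t\mid R_t^i,H_t)=I(X^i_t;X^{-i}_{t+1}\mid R_t^i,W_t,H_t)\le\mathbb E\,\kappa_{t,i}(A_t).$$

Therefore

$$\Psi_{t+1}(H_t)-\Psi_t(H_t)=\mathsf H(W_t)+\sum_if_i\le\kappa.\tag{5}$$

*Observation step.* Let $o_i=\mathsf H(Y^i_t\mid X^i_t,H_{t-1})$. Conditioning on $Y_t$ reduces the first entropy by

$$\sum_i\big[\mathsf H(Y_t^i\mid Y_t^{<i},H_{t-1})-o_i\big].$$

Given $(R_t^i,H_{t-1})$, the vector $Y_t^{-i}$ is independent of $(X^i_{1:t},Y^i_t)$. So the $i$th subtracted entropy falls by $\mathsf H(Y_t^i\mid R_t^i,Y_t^{-i},H_{t-1})-o_i$. Enlarging $Y_t^{<i}$ to $Y_t^{-i}$ gives

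$$\Psi_t(H_{t-1})-\Psi_t(H_t)\ge\sum_iI(Y_t^i;R_t^i\mid Y_t^{-i},H_{t-1})=:I_t.\tag{6}$$

Summing (5) and (6) over time yields $\sum_tI_t\le D+T\kappa$.

Let $\mu^i$ be the law of $X^i_t$ given $(R_t^i,Y_t^{-i},H_{t-1})$, and let $\nu^i$ be its law given $(Y_t^{-i},H_{t-1})$. Pinsker's inequality and Assumption 1 give

$$I_t=\sum_i\mathbb E\,\mathrm{KL}(\mu^iO\|\nu^iO)\ge2\gamma^2\sum_i\mathbb E\|\mu^i-\nu^i\|^2.$$

Now $\psi_t^i=B(\mu^i,Y_t^i)$ and $m_t^i=B(\nu^i,Y_t^i)$. By (4) and Cauchy–Schwarz, $\delta_t\le\gamma^{-1}\sqrt{2I_t/n}$. Cauchy–Schwarz over $t$ gives $\sum_t\delta_t\le T\varepsilon$.

Finally, couple $b_t$ and $m_t$ one coordinate at a time, using maximal couplings. Coordinate $i$ differs with probability $\mathbb E\|\mathbb P(X_t^i\in\cdot\mid X_t^{<i},H_t)-m_t^i\|$. By convexity, this is at most $\mathbb E\|\psi_t^i-m_t^i\|$. ∎

### B. Proof of Theorem 1

Telescoping the Bellman equation gives, for every policy,

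$$J(\mu)-J^{\mathcal M}=\sum_t\mathbb E\,G_t(X_t,A_t)\ge0.$$

In particular, $J^{\mathcal P}\ge J^{\mathcal M}$.

Fix $H_t$. Let $P(a)$ be the $m_t$-probability of $\{x:\pi_t^{\mathcal M}(x)=a\}$. When $P(a)>0$, let $m_{t,a}$ be $m_t$ conditioned on this set. Then $\mathrm{KL}(m_{t,a}\|m_t)=\log(1/P(a))$, and $G_t(\cdot,a)$ vanishes on the support of $m_{t,a}$. An optimal coupling, Jensen's inequality and (1) give

$$\int G_t(x,a)\,b_t(dx)\le F\big(d_{\rm Was}(b_t,m_{t,a})\big)\le F\Big(\min\Big\{1,\ d_{\rm Was}(b_t,m_t)+\sqrt{\tfrac{\log(1/P(a))}{2n}}\Big\}\Big).$$

Given $H_t$, the action has law $P$ and is independent of $X_t$. Its entropy is at most $\log|\mathcal A|$. Average over $a$, $H_t$ and $t$, and apply Jensen's inequality and Lemma 1. ∎

### C. Proof of Theorem 2

We construct one model for each term and take the worse of the two. In both, $\mathcal X=\{-1,1\}$, initial states are uniform, and sensors are wrong with probability $(1-\gamma)/2$. Actions do not affect the dynamics, and $\min_ac_t(x,a)=0$. Thus $J^{\mathcal M}=0$ and $G_t=c_t$.

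*The information flow term.* Set

$$k=\max\{1,\lfloor\min\{\kappa_0/\log2,\ \gamma^2n\}\rfloor\},\qquad r=n-k\ge n/2,\qquad\sigma=\min\Big\{1,\frac{\sqrt{k/r}}{4\gamma}\Big\}.$$

The hypotheses imply

$$r\gamma^2\sigma^2\le k/16,\qquad\sqrt{k/r}\le\sigma/15,\qquad\sigma\ge\tfrac16\min\{1,\gamma^{-1}\sqrt{\kappa_0/n}\}.$$

The first $k$ particles, denoted $U_t$, are redrawn uniformly at every step. Fix a codebook $v:\{-1,1\}^k\to\{-1,1\}^r$. The other particles, denoted $Z_t$, satisfy $\mathbb E[Z^i_{t+1}\mid X_t]=\sigma v^i(U_t)$. Only the first $k$ particles influence others, so $\kappa\le k\log2\le\kappa_0$.

For $a\in\{-1,1\}$, let the cost be $\frac L8(-af(z))_+$, where

$$f(z)=\frac1r\max_{u:\,u^1=1}\langle v(u),z\rangle-\frac1r\max_{u:\,u^1=-1}\langle v(u),z\rangle.$$

One coordinate changes $f$ by at most $4/r\le8/n$, so the cost is $L$-Lipschitz. With $\theta=U_t^1$, we have

$$(-A_{t+1}f(Z_{t+1}))_+\ge\sigma\mathbf 1\{A_{t+1}\ne\theta\}-\xi,\tag{7}$$

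where

$$\xi=\Big|\frac{\langle v(U_t),Z_{t+1}\rangle}r-\sigma\Big|+\Big(\max_{u:\,u^1=-\theta}\frac{\langle v(u),Z_{t+1}\rangle}r\Big)_+.$$

Choose the codebook uniformly at random. The codewords in the last maximum are independent of $Z_{t+1}$. The variance bound and the sub-Gaussian maximal inequality give

$$\mathbb E\xi\le r^{-1/2}+\sqrt{2k\log2/r}\le2.2\sqrt{k/r}\le\sigma/6.$$

Given $H_t$, the bits of $U_t$ are independent with means $\pm\gamma$. Let $P_\pm$ be the law of the observations of $Z_{t+1}$ given the codebook, $H_t$ and $\theta=\pm1$. It is a mixture of product laws whose squared weights sum to $((1+\gamma^2)/2)^{k-1}$. The weights do not depend on the codebook, so cross terms vanish when we average over it:

$$\mathbb E\,\chi^2(P_\pm\|\mathrm{uniform})=\Big(\frac{1+\gamma^2}2\Big)^{k-1}\big((1+\gamma^2\sigma^2)^r-1\big)\le\frac k{16}e^{1/16}(0.55)^{k-1}<0.08.$$

Hence $\mathbb E\|P_+-P_-\|<0.3$. The average Bayes error for $\theta$ is therefore at least $0.7(1-\gamma)/2\ge1/3$.

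For some codebook, it follows that $\sigma$ times the Bayes error exceeds $\mathbb E\xi$ by at least $\sigma/6$. These quantities do not depend on $t$ or on the policy. By (7), $J^{\mathcal P}\ge(T-1)L\sigma/48$.

*The action term.* Redraw all particles uniformly at every step, so that $\kappa=0$. Take $k=\min\{n,\lfloor\log_2M\rfloor\}$ disjoint groups of size $g=\lfloor n/k\rfloor$, with sums $s_1,\dots,s_k$. For $a\in\{-1,1\}^k$, use the $L$-Lipschitz cost

$$\frac L{4n}\sum_j(|s_j|-a_js_j).$$

Khintchine's inequality gives $\mathbb E|s_j|\ge\sqrt{g/2}$, whereas $\mathbb E|\mathbb E[s_j\mid H_t]|\le\gamma\sqrt g$. Every policy thus pays at least $Lk\sqrt g/(8n)\ge L\sqrt{k/n}/12$ per step. ∎

### D. Proof of Theorem 3

We show that $m_t$ is an approximate information state on average, under every policy.

Let $\bar p^i(\cdot\mid u)$ be the average of $p^i_t(\cdot\mid(u,x^{-i}),A_t,W_t)$ over $x\sim m_t$. The prediction in $\tilde{\mathcal M}$ is then $\bar m^i=m_t^i\bar p^i$. Put

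$$\phi_t=\frac1n\sum_i\mathbb E\max_u\big\|p_t^i(\cdot\mid(u,X_t^{-i}),A_t,W_t)-\bar p^i(\cdot\mid u)\big\|.$$

The quantity being averaged is $\lambda$-Lipschitz in $X_t$. Under $m_t$, the Efron–Stein inequality bounds the mean squared Euclidean deviation of each row $u$ by $\sum_j\Gamma_{ij}^2$. Lemma 1 and Cauchy–Schwarz now give

$$\phi_t\le\lambda\delta_t+\frac{|\mathcal X|\,\|\Gamma\|_F}{2\sqrt n}.\tag{8}$$

*The update is nearly local.* Let $\check\psi^i$ be the law of $X_t^i$ given $(R^i_{t+1},H_t)$. Then $\mathbb E\,\mathrm{KL}(\check\psi^i\|\psi^i_t)=f_i$. By (5) and Pinsker's inequality,

$$\frac1n\sum_i\mathbb E\|\check\psi^i-\psi_t^i\|\le\sqrt{\kappa/(2n)}\le\varepsilon/2.$$

Under the same conditioning, $X^i_{t+1}$ has law $\sum_u\check\psi^i(u)\,p_t^i(\cdot\mid(u,X_t^{-i}),A_t,W_t)$. Its Bayes update is $\psi_{t+1}^i$. Its expected distance from $\bar m^i$, averaged over $i$, is at most $\varepsilon/2+\delta_t+\phi_t$. By (4),

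$$\mathbb E\,\tilde d\big(m_{t+1},(B(\bar m^i,Y^i_{t+1}))_i\big)\le\delta_{t+1}+\varepsilon+2\delta_t+2\phi_t.\tag{9}$$

*The observations have nearly the modeled law.* Given $(H_t,A_t,W_t)$, couple $X_t$ optimally with $X'\sim m_t$. Move $X'^i$ according to $\bar p^i$, coupling the transitions maximally and independently over $i$. Use the same observation wherever the next states agree. The resulting observation $Y'$ has law $\bigotimes_i\bar m^iO$, and

$$\mathbb E\,d(Y_{t+1},Y')\le\delta_t+\phi_t.\tag{10}$$

Let $\tilde P_t$ be the kernel of $\tilde{\mathcal M}$. Since $\tilde V_{t+1}$ is $\tilde L$-Lipschitz, (9) and (10) imply

$$\big|\mathbb E\tilde V_{t+1}(m_{t+1})-\mathbb E(\tilde P_t\tilde V_{t+1})(m_t,A_t)\big|\le\tilde L(\delta_{t+1}+\varepsilon+3\delta_t+3\phi_t).$$

Also, $|\mathbb Ec_t(X_t,A_t)-\mathbb E\tilde c_t(m_t,A_t)|\le L^c\delta_t$. Telescoping, with (8) and Lemma 1, gives

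$$\Big|J(\mu)-\mathbb E\tilde V_1(m_1)-\sum_t\mathbb E\big[\tilde Q_t(m_t,A_t)-\tilde V_t(m_t)\big]\Big|\le T\alpha.\tag{11}$$

The sum is nonnegative for every policy and zero for $\tilde\mu$. The law of $m_1$ does not depend on the policy. The theorem follows. ∎

### E. Proof of Theorem 4

Put $\Lambda=2\log(2nT|\mathcal W|)$. Constants $C,c>0$ may change from line to line. They depend only on $(\beta,\gamma,\Gamma_0)$, and not on the tuning parameters $k,R,N$ below. An event is *negligible* if its probability is at most $C/(nT)$. The word *seeds* refers to all the randomness of the algorithm and the policy.

Define the matrices

$$K_t^i(x,w)(u,z)=p_t^i(z\mid(u,x^{-i}),A_t,w),\qquad K_t(x)=K_t(x,W_t).$$

For matrices, $\|\cdot\|$ is the largest absolute entry. For $n$-tuples of laws or matrices, $|m-m'|^2=\sum_i\|m^i-m'^i\|^2$.

#### 1) The algorithm

A *run* starts at a time $s$ from a vector $\nu_s\in\Delta(\mathcal X)^n$. At each step $\tau\ge s$, after $A_\tau$ has been chosen, it draws $\tilde X\sim\nu_\tau$ and a uniform $\tilde W\in\mathcal W$. It then sets

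$$\tilde K_\tau=K_\tau(\tilde X,\tilde W),\qquad\bar\nu^i_{\tau+1}=\nu^i_\tau\tilde K^i_\tau,\qquad\nu^i_{\tau+1}=B(\bar\nu^i_{\tau+1},Y^i_{\tau+1}).$$

Its likelihood at time $\tau$ is $\ell_\tau(y)=\prod_i(\bar\nu_\tau^iO)(y^i)$.

Time $1$ forms an initial block, whose leader is the exact posterior $\hat m_1=m_1$. Divide the remaining times into blocks of length $k$; the last may be shorter. In each block, do the following.

1. For every time $s$ of the previous block, start $N$ independent runs from the time-$s$ vector of that block's final leader. Bring them up to date with the stored actions and observations.
2. At time $t$, the *leader* is the run that maximizes $\prod_\tau\ell_\tau(Y_\tau)$, the product being over the times $\tau\le t$ of the current block. Output its current vector as $\hat m_t$.

#### 2) Preliminaries

For the analysis, let $q_t$ be the vector of local filters driven by the true kernels:

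$$q_1=m_1,\qquad q^i_{t+1}=B\big(q_t^iK_t^i(X_t),Y^i_{t+1}\big).$$

All one-particle laws below have entries at least $\beta^2$. For such laws, $\sum_z\mu(z)^2/\nu(z)\le\exp(C\|\mu-\nu\|^2)$. By Cauchy–Schwarz, product measures therefore satisfy

$$m(E)\le e^{C|m-m'|^2}\,m'(E)^{1/2}\quad\text{for every set }E.\tag{12}$$

**Lemma 2.** Consider two one-particle filters with the same observations. Their kernels $K_\tau,K'_\tau$ have entries at least $\beta$, and their time-$s$ laws have entries at least $\beta^2$. Before each prediction, the second filter is also multiplied by a positive function $g_\tau$ and normalized. With $\rho=(1-\beta)/(1+\beta)$,

$$\|\mu_t-\mu'_t\|\le C\rho^{t-s}\|\mu_s-\mu_s'\|+C\sum_{\tau=s}^{t-1}\rho^{t-\tau-1}\big(\|K_\tau-K'_\tau\|+\operatorname{osc}\log g_\tau\big).$$

*Proof.* Use the Hilbert distance $\operatorname{osc}\log(\mu/\mu')$. A common Bayes update preserves it. A common kernel with entries at least $\beta$ contracts it by $\rho$, by Birkhoff's theorem (see [20]). Changing the kernel adds at most $2\|K_\tau-K_\tau'\|/\beta$, and the extra factor adds at most $\operatorname{osc}\log g_\tau$. On laws bounded below, this distance is equivalent to total variation. ∎

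The next lemma is the main step. It says that the true state behaves like a sample from $q_t$, although $q_t$ is itself computed from the true trajectory. Let $\mathcal F_t$ be generated by the seeds, $W_{1:T}$ and $Y_{1:t}$. Let $b'_t$ be the law of $X_t$ given $\mathcal F_t$, and put $\bar K_t=\int K_t(x)\,q_t(dx)$.

**Lemma 3.**

(a) For each $t<T$, $|K_t(X_t)-\bar K_t|^2\le C\Lambda$ outside a negligible event.

(b) Fix $t$, a number $R'\ge\Lambda$, and a list of at most $e^{R'}$ $\mathcal F_t$-measurable vectors with entries at least $\beta^2$. Outside a negligible event, every listed $m$ with $|m-q_t|^2\le R'$ satisfies $b'_t(X_t)\le e^{CR'}m(X_t)$.

*Proof.* Let $\Pi$ be the law of $X_{1:t}$ given $\mathcal F_t$. Starting from $X^{(0)}=X_{1:t}$, obtain $X^{(j)}$ by redrawing the entire path of particle $j$ from its conditional law under $\Pi$. Put $X'=X^{(n)}$. Each step is reversible, and each $X^{(j)}$ has law $\Pi$.

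*Step 1: the sweep barely changes the kernels.* Let $f$ be an $\mathcal F_t$-measurable function of the paths that changes by at most $a_j$ when path $j$ changes. Let $\bar f_j$ be its conditional mean given the other paths. This mean has the same value at $X^{(j-1)}$ and $X^{(j)}$, and

$$f(X^{(j)})-f(X^{(j-1)})=[f(X^{(j)})-\bar f_j]-[f(X^{(j-1)})-\bar f_j].$$

The first brackets are martingale differences in increasing $j$. By reversibility, the second brackets are martingale differences in decreasing $j$. The Azuma–Hoeffding inequality gives

$$\mathbb P\Big(|f(X^{(j)})-f(X^{(0)})|>2\big(\Lambda\textstyle\sum_la_l^2\big)^{1/2}\Big)\le4e^{-2\Lambda}.$$

Put $r_i^2=\sum_j\Gamma_{ij}^2$ and apply this to every matrix entry. Outside a negligible event,

$$\|K^i_s(X^{(j)}_s)-K^i_s(X_s)\|\le2r_i\sqrt\Lambda\quad\text{for all }i,j\text{ and }s\le\min\{t,T-1\}.\tag{13}$$

*Step 2: the other paths say little about particle $j$.* Let $\zeta^j$ be the law from which the endpoint $X'^j_t$ is drawn. It is a one-particle filter with kernels $K^j_s(x_s)$, where $x=X^{(j-1)}$, and with the extra factors

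$$g_{j,s}(u)=\prod_{i\ne j}p_s^i\big(x^i_{s+1}\mid(u,x_s^{-j}),A_s,W_s\big),\qquad s<t.$$

Jointly with $\mathcal F_t$, the path $X^{(j-1)}$ has the same law as the true path. We may therefore bound these factors under the true dynamics.

Put $s_j^2=\sum_i\Gamma_{ij}^2\le\Gamma_0^2$. Given the past and $W_s$, the variable $\log(g_{j,s}(u)/g_{j,s}(X^j_s))$ is a sum of independent terms. The $i$th term is bounded in absolute value by $\Gamma_{ij}/\beta$, and its mean lies in $[-C\Gamma_{ij}^2,0]$. By Hoeffding's inequality, outside a negligible event,

$$\operatorname{osc}\log g_{j,s}\le Cs_j\sqrt\Lambda\quad\text{for all }j\text{ and }s<t.\tag{14}$$

Let $\mathcal G$ be the event that (13) and (14) hold. Let $q'_t$ be the vector $q_t$ computed from $X'$. On $\mathcal G$, Lemma 2 gives

$$|\zeta-q_t|^2\le C\Lambda,\qquad|q_t'-q_t|^2\le C\Lambda.\tag{15}$$

*Step 3: comparison with a product sample.* Condition on $(\mathcal F_t,X_{1:t})$, and put $Z=\prod_j\zeta^j(X'^j_t)/q_t^j(X'^j_t)$. Reweighting by $Z^{-1}$ makes each successive endpoint have law $q_t^j$. Hence $\mathbb E[\mathbf 1_E(X'_t)Z^{-1}]=q_t(E)$ for every set $E$.

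By successive conditioning, $Z\exp(-C|\zeta-q_t|^2)$ has mean at most one. By (15), $\mathbb E[\mathbf 1_{\mathcal G}Z]\le e^{C\Lambda}$. Cauchy–Schwarz now gives

$$\mathbb P(X_t'\in E,\ \mathcal G\mid\mathcal F_t,X_{1:t})\le e^{C\Lambda}q_t(E)^{1/2}.\tag{16}$$

For (a), let $E$ be the set of $x$ with $\|K^i_t(x)-\bar K^i_t\|>C'r_i\sqrt\Lambda$ for some $i$. By McDiarmid's inequality, the right side of (16) is at most $e^{-\Lambda}$ for a large enough constant $C'$. Combining this with (13) for $j=n$ proves (a).

For (b), we may replace $X_{1:t}$ by $X'$, since they have the same law given $\mathcal F_t$. Let $E_m=\{x:b_t'(x)>e^{C'R'}m(x)\}$, so that $m(E_m)\le e^{-C'R'}$. On $\mathcal G$, the condition $|m-q_t'|^2\le R'$ implies $|m-q_t|^2\le CR'$. By (12) and (16),

$$\mathbb P\big(|m-q_t'|^2\le R',\ X_t'\in E_m,\ \mathcal G\big)\le e^{CR'-C'R'/4}\le e^{-2R'}$$

for a large enough constant $C'$. A union bound over the list proves (b). ∎

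#### 3) Some run follows the true system

Fix $R\ge\Lambda$ and put $\Theta=R+k\Lambda$. Call a block *good* if its final leader satisfies $|\nu_s-q_s|^2\le R$ at some time $s$ in that block. The initial block is good.

Suppose the previous block is good, and take the first such $s$. This choice is determined before the draws of the new runs. A run started at $s$ *survives* step $\tau$ if it has survived so far and its draws satisfy

$$\tilde W=W_\tau,\qquad|K_\tau(\tilde X)-\bar K_\tau|^2\le C\Lambda.$$

By the Efron–Stein and Markov inequalities, the second condition has $q_\tau$-probability at least $1/2$.

As long as the conclusion of Lemma 3(a) holds, Lemma 2 shows that a survivor satisfies

$$|\tilde K_\tau-K_\tau(X_\tau)|^2\le C\Lambda,\qquad|\nu_\tau-q_\tau|^2\le C(\rho^{\tau-s}R+\Lambda).\tag{17}$$

The second bound uses only survival of the steps before $\tau$.

Condition on $W_\tau$ and on everything generated before the draws of step $\tau$. By (12), the remaining runs survive this step independently, each with probability at least

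$$a_\tau=\exp\big(-C(\rho^{\tau-s}R+\Lambda)\big).$$

There are at most $2k$ steps, so $\prod_\tau a_\tau\ge e^{-C\Theta}$. Thin the survivors at each step so that the probability is exactly $a_\tau$. If the conclusion of Lemma 3(a) ever fails, use independent coins from then on. The final count is then binomial with parameters $N$ and $\prod_\tau a_\tau$, even though the actions may depend on earlier draws.

Choose $N=\lceil e^{C_1\Theta}\rceil$ with $C_1$ a large enough constant. Outside the exceptional events of Lemma 3(a) and one further negligible event, some run survives to the end of the block.

#### 4) The leader is close to a survivor

Condition on the seeds and on $W_{1:T}$. The previous block's final leader is selected using observations made after time $s$. To retain adaptedness, consider every *potential run* obtained by substituting any run of the previous block for that leader, with the same seeds. There are at most $(kN)^2$ potential runs, and each is adapted to the observations from its starting time.

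For a potential run $l'$ started at $s$, define

$$\Xi^{l'}_t=\frac{\nu^{l'}_s(X_s)}{b'_s(X_s)}\cdot\frac1{\Upsilon_t^{l'}},\qquad\Upsilon_t^{l'}=\prod_{\tau=s}^{t-1}\prod_i\frac{K^i_\tau(X_\tau)(X^i_\tau,X^i_{\tau+1})}{\tilde K^{l',i}_\tau(X^i_\tau,X^i_{\tau+1})}.$$

Reweighting the law of $(Y_{1:t},X_{s:t})$ by $\Xi_t^{l'}$ gives a model in which $X_s\sim\nu_s^{l'}$ given $Y_{1:s}$, and the particles move according to $\tilde K^{l'}$. In that model, run $l'$ is the exact filter, and $Y_\tau$ has conditional law $\ell_\tau^{l'}$.

For another potential run $l$, put

$$M_t^{l,l'}=\prod_\tau\frac{\big(\ell^l_\tau(Y_\tau)/\ell^{l'}_\tau(Y_\tau)\big)^{1/2}}{\sum_y\big(\ell^l_\tau(y)\ell^{l'}_\tau(y)\big)^{1/2}},$$

where $\tau\le t$ ranges over the current block. Then $\mathbb E[M_t^{l,l'}\Xi_t^{l'}]=1$. By successive conditioning, we also have

$$\mathbb E\Big[\Upsilon_t^{l'}\exp\Big(-C\sum_{\tau=s}^{t-1}|K_\tau(X_\tau)-\tilde K_\tau^{l'}|^2\Big)\Big]\le1.$$

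There are at most $k(kN)^4\le e^{C\Theta}$ choices of $(l,l',t)$. By Markov's inequality, outside a negligible event, both random variables under these expectations are at most $e^{C\Theta}$ for all choices.

For each $s$ in the previous block, also apply Lemma 3(b) to the at most $kN$ possible starting vectors, with $R'=\max\{R,\log(kN)\}\le C\Theta$.

Now let $l'$ be a survivor and $l$ the leader at time $t$. By (17) and the preceding bounds, $1/\Xi_t^{l'}\le e^{C\Theta}$. Hence $M_t^{l,l'}\le e^{C\Theta}$.

On the other hand, the leader's likelihood is at least the survivor's. The inequality $\sum_y\sqrt{P(y)Q(y)}\le\exp(-\|P-Q\|^2/2)$, applied to each particle, and Assumption 1 therefore give

$$\log M_t^{l,l'}\ge\frac{\gamma^2}2\sum_\tau|\bar\nu^l_\tau-\bar\nu^{l'}_\tau|^2\ge c\sum_\tau|\nu^l_\tau-\nu^{l'}_\tau|^2.$$

The last step uses that the Bayes update is Lipschitz under Assumption 2. Combining this with (17), and summing over the current block up to $t$, we obtain

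$$\sum_\tau|\nu^l_\tau-q_\tau|^2\le C_*(R+k\Lambda),\tag{18}$$

where $C_*$ does not depend on $k$ or $R$.

#### 5) Closing the induction

Choose $k=\lceil2C_*\rceil$ and $R=k\Lambda$. The right side of (18) is then at most $kR$. Thus a full block that follows a good block is good, and $|\hat m_t-q_t|^2\le k^2\Lambda$ for all $t$.

One more application of Lemma 3(b) at each time gives

$$\log\frac{b_t'(X_t)}{\hat m_t(X_t)}\le C\Lambda.$$

We have excluded $O(T)$ negligible events, of total probability at most $C/n$. On those events, the logarithm is still at most $2n\log(1/\beta)$. Hence $\mathbb E\,\mathrm{KL}(b_t'\|\hat m_t)\le C\Lambda$. Averaging over the common noise and using convexity replaces $b'_t$ by $b_t$.

Finally, $k$ is a constant and $N\le e^{C\Lambda}$. The algorithm uses $O(TkNn)$ operations, which is the stated polynomial bound. ∎

*Proof of Corollary 1.* By (1), $\mathbb E\,d_{\rm Was}(b_t,\hat m_t)\le\hat\varepsilon$. Section IV-B applies to any product measure available to the controller, which proves the first claim.

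For the second claim, note that $\tilde d(m_t,\hat m_t)\le d_{\rm Was}(b_t,\hat m_t)$. The function $\tilde Q_t(\cdot,A_t)-\tilde V_t$ is $2\tilde L$-Lipschitz and vanishes at $\hat m_t$. So the sum in (11) is at most $2T\tilde L\hat\varepsilon$. ∎

## V. Conclusion

In a large system with observable local sensors and Lipschitz advantage functions, certainty equivalence does not require an accurate estimate. Its loss is controlled by the information flow and the logarithm of the number of actions, both measured per particle. In the range of Theorem 2, no policy has a better worst-case rate against the fully observed benchmark. Under Assumption 2, a suitable estimate can be computed in polynomial time, even if the collective dynamics are unstable.

The results are limited to finite local alphabets, and the control bounds depend on the smoothness of the auxiliary problem. The exponent in Theorem 4 has not been optimized. Systems with strong bounded-degree interactions can have $\kappa$ of order $n$, and for them these bounds do not vanish.
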